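# Sharp Constants in Monte Carlo Estimation of Normalizing Constant Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation Monte Carlo (SAMC) can estimate the normalizing constant of an exponential family over a whole box of parameters, which it visits with a frequency chosen by the user. We determine how many independent draws this task requires, including the leading constant, and where they must be placed. Suppose there are $d\ge2$ parameters, the Fisher information divided by the system size $n$ has a nonsingular locally uniform limit, and the uniform error $\epsilon$ tends to zero at most polynomially fast. Let $V$ be the Fisher–Rao volume of the box for the limiting information. The local minimax cost is then asymptotic to $Vn\log^2n/(2\pi\epsilon^2)$ for $d=2$, and to $d\,\zeta(d/2)V(n/4\pi)^{d/2}\log n/\epsilon^2$ for $d\ge3$. The lower bound covers all adaptive procedures, and the Jeffreys distribution is the only optimal limiting sampling frequency. For $d=2$ and $\epsilon\le n^{-2}$, the upper bound needs only a limiting free energy, so arbitrary phase transitions are allowed. At that precision, uniform sampling has asymptotic efficiency zero for the square-lattice autologistic model on the rectangle used in the SAMC paper.

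**Keywords:** Autologistic Model; Gaussian Free Field; Importance Sampling; Jeffreys Distribution; Minimax Lower Bound; Path Sampling.

## 1 Introduction

Consider a system of size $n$ whose sufficient statistic $T\in\mathbb R^d$ has the distribution

$$P_\theta(dt)=\exp\{\theta\cdot t-f_n(\theta)\}\,g_n(dt). \tag{1}$$

Here $g_n$ is the density of states and $f_n$ is the log normalizing constant. Likelihood inference on a box $\Omega$ requires the whole function $f_n$ on $\Omega$, up to an additive constant.

Liang, Liu and Carroll (2007, Section 5.2) estimated this function for the two-parameter autologistic model. They ran SAMC over a grid in $\Omega$ with a uniform desired sampling distribution, and used the resulting mixture as an importance sampling density. Their convergence theorem does not say how much another sampling distribution, estimator or adaptation rule could save. Two lines of work bear on this question.

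The first concerns the number of draws. For one-parameter families, Štefankovič, Vempala and Vigoda (2009), Kolmogorov (2018) and Guo et al. (2026) studied the cost of one ratio of normalizing constants. Harris and Kolmogorov (2024) estimated all ratios on an interval at once. These results concern the order of the cost.

The second concerns efficient use of the draws. Vardi (1985) and Kong et al. (2003) developed likelihood estimators for a fixed finite set of distributions. Micaletto (2026) bounded the cost of a single ratio, up to constants, by an effective resistance. For path sampling along one curve, Gelman and Meng (1998) showed that the best sampling density is the square root of the Fisher information. Lindahl, Lidmar and Hess (2018) proposed the Riemannian volume density in several dimensions, while noting that the right notion of optimality is then unclear.

We take the uniform error as the criterion and find the exact asymptotic cost for $d\ge2$. The main step is a lower bound for the number of draws in each part of $\Omega$. It identifies the best desired sampling distribution and bounds from below the loss from any other. To our knowledge, neither the constants nor this optimality property has been proved before.

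Section 2 treats regular families and Section 3 treats phase transitions. Section 4 gives two examples, and Section 5 discusses the scope of the results. The theorems are proved in the Appendix.

## 2 The Cost for Regular Families

Fix $d\ge2$ and a compact box $\Omega$ with nonempty interior. Each $g_n$ is a finite nonzero measure supported in a ball of radius $O(n)$ about the origin.

A *procedure* makes at most $N_n$ draws. At step $i$ it chooses $\theta_i\in\mathbb R^d$, using the past and possibly randomization, and receives a fresh draw $T_i\sim P_{\theta_i}$. It then outputs $\hat f$. It *succeeds* if

$$\inf_{c\in\mathbb R}\ \sup_{\theta\in\Omega}|\hat f(\theta)-f(\theta)-c|\le\epsilon_n,$$

where $f$ is the true log normalizing constant. SAMC over a parameter grid, with exact draws within each model, is such a procedure. Let $N(A)$ be the number of $\theta_i$ in $A$. Throughout the paper we assume, for a fixed $\kappa$, that

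$$\epsilon_n\to0,\qquad \epsilon_n\ge n^{-\kappa},\qquad N_n\le n^\kappa. \tag{2}$$

The convergence of $\epsilon_n$ may be arbitrarily slow.

Call $(g_n)$ *regular* on an open set $U$ if $\nabla^2f_n/n$ converges locally uniformly on $U$ to a positive definite matrix function $H$. Define

$$V(A)=\int_A\sqrt{\det H(\theta)}\,d\theta,\qquad M_n=\frac{d\,\zeta_n\log n}{(4\pi)^{d/2}\epsilon_n^2},\qquad N_n^*(A)=M_nn^{d/2}V(A), \tag{3}$$

where $\zeta_n=\log n$ if $d=2$, and $\zeta_n=\zeta(d/2)=\sum_{s\ge1}s^{-d/2}$ if $d\ge3$. The integral of $\det(\nabla^2f_n/n)$ is at most the volume of the range of $\nabla f_n/n$. So $V(U)<\infty$ for $U\subset\Omega$, by Fatou's lemma and the Cauchy–Schwarz inequality. The *Jeffreys distribution* on a set is the normalization of $V$ on that set.

A lower bound needs some uncertainty about the density of states, and very little is enough. Put

$$\mathcal G_n(K)=\{g:\ e^{-K\epsilon_n}g_n\le g\le e^{K\epsilon_n}g_n\}.$$

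Passing to such a $g$ changes variances by a factor of at most $e^{2K\epsilon_n}$, so it preserves regularity and $H$.

**Theorem 1.** *Let $(g_n)$ be regular on a nonempty open set $U\subset\Omega$, and let $0<\delta_0<1$. There is a $K$ such that every sequence of procedures obeying (2) satisfies*

$$\inf_{g\in\mathcal G_n(K)}\Pr{}_g\{\text{success and }N(U)\le(1-\delta_0)N_n^*(U)\}\to0.$$

**Theorem 2.** *Assume (2). Let $H$ be continuous and positive definite near $\Omega$, and let $\delta_0>0$. There is a procedure that uses at most $(1+\delta_0)N_n^*(\Omega)$ draws, chooses all its parameter values before making any draw, and succeeds with probability tending to one for every $(g_n)$ that is regular near $\Omega$ with limit $H$.*

To describe this procedure, take boxes $\Omega\subset\Omega_1\subset\Omega_2\subset\Omega_3$, each in the interior of the next, with $V(\Omega_3)\le(1+\delta)V(\Omega)$. Let $\theta^0$ be the center of $\Omega$, let $W$ be uniform on the unit ball, and let $r_1>0$ be small. For $z\in\Omega_2$, integrate $\nabla f$ along the polygonal path

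$$\theta^0+r_1W\ \longrightarrow\ z+r_1H(z)^{-1/2}W\ \longrightarrow\ z$$

and average over $W$. This defines a vector field $J_z$ on $\Omega_3$ such that

$$f(z)-c=\int J_z\cdot\nabla f\,d\theta,\qquad c=Ef(\theta^0+r_1W). \tag{4}$$

Write $|v|_z^2=v^\top H(z)v$. A *batch of intensity $M'$* consists of $M'n^{d/2}V(\Omega_j)$ independent Jeffreys points in $\Omega_j$, with one draw at each; we ignore rounding. Let $\mathcal Z$ be a net of $\Omega$ with mesh $n^{-1/2}/\log n$ and $O(n^{d/2}\log^dn)$ points. The constants $R$ and $s_0$ below are chosen in the proof.

**The Jeffreys sampling algorithm:**

(a) Use $O(\delta M_nn^{d/2})$ pilot draws to form an estimate $m(\theta)$ of $\nabla f(\theta)$ on $\Omega_3$.

(b) Take a batch on $\Omega_3$ of intensity $M'$, where $M'=(1+\delta)M_n$ if $d=2$ and $M'=\delta M_n$ if $d\ge3$. Set

$$\hat f_0(z)=\int J_z\cdot m\,d\theta+\sum_{i:\,|\theta_i-z|_z>R/\sqrt n}\frac{J_z(\theta_i)\cdot\{T_i-m(\theta_i)\}}{M'n^{d/2}\sqrt{\det H(\theta_i)}}. \tag{5}$$

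(c) If $d\ge3$, take a new batch on $\Omega_2$ of intensity $M''=(1+\delta)M_n$. Using this batch, for $s=0,\dots,s_0-1$ set

$$\hat f_{s+1}(z)=\log\sum_i\frac{e^{z\cdot T_i}}{\sum_je^{\theta_j\cdot T_i-\hat f_s(\theta_j)}},\qquad z\in\Omega_1, \tag{6}$$

keeping the values $\hat f_0$ outside $\Omega_1$.

(d) Extend the last estimate from $\mathcal Z$ to $\Omega$ by integrating $m$ from the nearest net point.

Step (b) is path sampling with a control variate. Step (c) iterates the estimating equation of Vardi (1985).

**Corollary 1.** *Let $(g_n)$ be regular on a nonempty open set $U\subset\Omega$, and let a procedure obeying (2) make exactly $N_n$ draws. Suppose that for every $K$, uniformly on $\mathcal G_n(K)$, its success probability is bounded away from zero and the empirical distribution of its parameter values converges weakly in probability to $\Pi$. Then*

$$\liminf_{n\to\infty}\frac{N_n}{M_nn^{d/2}}\ \ge\ \sup_B\frac{V(B)}{\Pi(B)}, \tag{7}$$

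*where $B$ ranges over closed cubes in $U$. If $U$ has full measure in $\Omega$ and $N_n\sim N_n^*(\Omega)$, then $\Pi$ is the Jeffreys distribution.*

PROOF: For each $a>\Pi(B)$, we have $N(B)\le aN_n$ with probability tending to one. Theorem 1 applied to the interior of $B$ gives (7). Under the last hypotheses, $\Pi(B)\ge V(B)/V(\Omega)$ for every $B$. Exhausting open sets by disjoint closed cubes shows that $\Pi$ dominates the Jeffreys distribution. Both are probability measures, so they agree. □

## 3 Families with Phase Transitions

At a first-order transition the variance of $T$ has order $n^2$, and regularity fails. In two dimensions and at high precision, this does not increase the leading constant.

**Theorem 3.** *Let $d=2$, assume (2), and let $\epsilon_n\le n^{-2}$. Let $F$ be a finite convex function on $\mathbb R^2$, with almost everywhere defined Hessian $D^2F$, and let $\delta_0>0$. There is a procedure that uses at most*

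$$\Big\{\int_\Omega\sqrt{\det D^2F}\,d\theta+\delta_0\Big\}\frac{n\log^2n}{2\pi\epsilon_n^2}$$

*draws and succeeds with probability tending to one whenever $f_n/n\to F$ pointwise.*

If the family is also regular on an open set of full measure in $\Omega$, Theorem 1 shows that this constant is exact.

**Remark:** After a local linear change of coordinates, the procedure samples uniformly in an estimate of $y=\theta+\nabla f_n(\theta)/n$, the parametrization of Minty (1962). Put $H_n=\nabla^2f_n/n$. In the coordinate $y$ the Fisher information is $nH_n(I+H_n)^{-2}\preceq nI/4$, however large $H_n$ may be.

## 4 Two Examples

**Example 1.** Let $\Omega=[0,1]^2$ and $\epsilon_n\le n^{-2}$, and allow every measure supported in $[0,n]^2$. The minimax number of draws, for any fixed success probability in $(0,1)$, is

$$\{1+o(1)\}\,\frac{n\log^2n}{2\pi\epsilon_n^2}.$$

For the lower bound, take $g_n(dt)=e^{-|t|^2/2n}dt$ on $[0,n]^2$. This family is regular on $(0,1)^2$ with $H=I$, so Theorem 1 applies.

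For the upper bound, use (18) of the Appendix with the single square $Q=\Omega$ and $S=I$. That bound needs no limit $F$. Its integral is the area of the image of $Q^+$ under $\theta\mapsto\theta+\nabla f(\theta)/n$. This is at most $|Q^++[0,1]^2|$, which can be made arbitrarily close to 4.

**Example 2.** Consider the autologistic model on a square of $n$ sites in $\mathbb Z^2$, with spins $s_i=\pm1$, parameter $\theta=(\alpha,\beta)$, and $T=(\sum_is_i,\sum_{i\sim j}s_is_j)$. Take the rectangle of Liang, Liu and Carroll, $\Omega=[-\frac12,\frac12]\times[0,\frac12]$. The limit $F$ exists because boundary edges form a vanishing fraction of all edges.

We check regularity on $\{\alpha\ne0,\ \beta>0\}$. By symmetry take $\alpha>0$. For $\beta>0$, the edge polynomial $1+e^{-2\beta}(z+z')+zz'$ has no zero with $|z|,|z'|<1$. For fixed $r<1$ it therefore has none with $|z|,|z'|\le r$ for nearby complex $\beta$. Asano contraction (Ruelle, 1971) then shows that the normalizing constant is nonzero for $|e^{-2\alpha}|<r^4$, for every $n$. So $f_n/n$ is analytic on a fixed complex neighborhood, with real part bounded above. By Vitali's theorem its derivatives converge locally uniformly.

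For positive definiteness, condition on the odd sublattice. This gives

$$\operatorname{Var}(v\cdot T)\ge\sum_{i\text{ even}}E\Big[\Big(v_1+v_2\sum_{j\sim i}s_j\Big)^2\operatorname{Var}(s_i\mid\text{odd spins})\Big]\ge c\,n|v|^2$$

uniformly on $\Omega$, since every configuration of the neighbors of a site has probability bounded below.

Thus, for $\epsilon_n\le n^{-2}$, the optimal cost is asymptotic to $V(\Omega)n\log^2n/(2\pi\epsilon_n^2)$. Since $\nabla f_n/n\in[-1,1]\times[-2,2]$, the Cauchy–Schwarz inequality gives $V(\Omega)\le2$.

The rectangle contains the critical point $(0,\beta_c)$, where $\beta_c\approx0.44$. As $\alpha\downarrow0$, the magnetization $\partial_\alpha F(\alpha,\beta_c)$ tends to zero (Yang, 1952) and is at least $c\alpha^{1/3}$ (Aizenman, Barsky and Fernández, 1987). Hence $H_{11}$ is unbounded. Since $H\succeq cI$, so is $\det H$.

For uniform $\Pi$, the right side of (7) is therefore infinite. Under the hypotheses of Corollary 1, a procedure with uniform limiting frequencies needs $N_n/N_n^*(\Omega)\to\infty$, whatever estimator it uses. The same holds on the half rectangle $\alpha\ge0$.

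## 5 Discussion

For a family regular near $\Omega$, the uniform desired sampling distribution loses at least the ratio of the maximum of $\sqrt{\det H}$ to its average. Once the Jeffreys distribution is combined with the estimator of Section 2, no adaptive rule improves the leading constant.

These results count independent draws of the sufficient statistic. They do not measure Markov chain mixing, and they do not constrain methods that compute directly with a known Hamiltonian. We do not claim that the SAMC weight recursion itself attains the constant. The constant for fixed $\epsilon$, and Theorem 3 for $\epsilon_n>n^{-2}$, are not settled here.

## Appendix: Proofs of the Theorems

Part I collects known results and proves two lemmas. Parts II–IV prove Theorems 1–3. We drop the subscript $n$ from $\epsilon_n$ and $M_n$. We identify symmetric matrices with quadratic forms, write $G_A\sim N(0,A^{-1})$, and let $\gamma_s$ be the density of $N(0,sI)$.

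### I. Known Results and Two Lemmas

**(R1)** (Brascamp and Lieb, 1976.) Suppose $\phi$ has density $e^{-\Psi}$ with $\nabla^2\Psi\succeq B\succ0$. If $\mathcal F$ is $\ell$-Lipschitz for the norm $B(\cdot)^{1/2}$, then $\operatorname{Var}\mathcal F(\phi)\le\ell^2$.

**(R2)** For $h$ on a lattice cube with $l$ sites per side, extended by zero, let $\mathcal D(h)$ be the sum of squared differences over nearest-neighbor edges. The standard Green function bounds give $\|h\|_\infty^2\le C_d\mathcal D(h)$ for $d\ge3$ and $\|h\|_\infty^2\le C\mathcal D(h)\log l$ for $d=2$. For $d=2$, $\max G_{\mathcal D}/\log l\to\sqrt{2/\pi}$ in probability (Bolthausen, Deuschel and Giacomin, 2001, whose field is $2G_{\mathcal D}$).

**(R3)** If convex functions converge pointwise to a finite $F$, their Hessian measures and Monge–Ampère measures converge vaguely to those of $F$, denoted $\mathcal H$ and $\mathcal M$. The absolutely continuous parts of $\mathcal H$ and $\mathcal M$ have densities $D^2F$ and $\det D^2F$ (see McCann, 1997). The singular part of $\mathcal H$ has a rank-one density with respect to its total variation (Alberti, 1993).

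The first lemma plays the role of the van Trees inequality (Gill and Levit, 1995) for a convex loss. Its case $r=0$ is a reverse counterpart of Hargé's (2004) inequality. The proof uses Eldan's (2013) stochastic localization.

**Lemma 1.** *Let $\phi\in\mathbb R^p$ have density $e^{-\Psi}$, where $\Psi$ is smooth and strongly convex. Suppose $\nabla^2\Psi(\phi)\preceq\{1+r(\phi)\}A$, with $r\ge0$ bounded. If $\mathcal F$ is convex and $\ell$-Lipschitz for $A(\cdot)^{1/2}$, then*

$$E\mathcal F(\phi)\ge E\mathcal F(E\phi+G_A)-\ell\sqrt p\,Er(\phi).$$

PROOF: Change coordinates so that $A=I$. Observe $Y_t=t\phi+B_t$, where $B$ is an independent Brownian motion. The conditional density of $\phi$ is proportional to $\exp\{-\Psi(\phi)+Y_t\cdot\phi-t|\phi|^2/2\}$. Its mean $m_t$ and covariance $C_t$ satisfy $dm_t=C_t\,d\tilde B_t$, where $\tilde B$ is the innovation Brownian motion.

Put $r_t=E\{r(\phi)\mid Y_t\}$ and $s=(1+t)^{-1}$. The Cramér–Rao inequality for the location family of the conditional density gives $C_t\succeq(1+t+r_t)^{-1}I$. Hence $C_t^2\succeq(s^2-2r_ts^3)I$.

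The function $u(s,x)=E\mathcal F(x+\sqrt sG_I)$ is convex in $x$, and Gaussian integration by parts gives $\Delta u\le\ell\sqrt{p/s}$. By Itô's formula,

$$\frac d{dt}Eu(s,m_t)=\tfrac12E\operatorname{tr}\{\nabla^2u\,(C_t^2-s^2I)\}\ge-\ell\sqrt p\,s^{5/2}Er(\phi).$$

Integrate over $t\ge0$ and use $m_t\to\phi$ in $L^2$. □

**Lemma 2.** *For any seminorm, $\Gamma(A)=E\|G_A\|$ is nonincreasing and convex in $A\succ0$. It does not increase when $A$ and the seminorm are restricted to a subspace.*

PROOF: Adding an independent centered Gaussian vector cannot decrease an expected seminorm. This proves monotonicity. It also proves the last claim, by $A$-orthogonal decomposition.

For convexity, choose coordinates in which a given convex combination $\sum_ja_jA_j$ equals $I$. Since $x^{-1/2}\ge(3-x)/2$, the symmetric matrix $S=\sum_ja_jA_j^{-1/2}$ satisfies $S\succeq I$, and hence $S^2\succeq I$. Therefore

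$$\Gamma(I)\le E\|SG_I\|\le\sum_ja_j\Gamma(A_j).\qquad\square$$

### II. Proof of Theorem 1

We put a Gaussian prior on $\log(dg/dg_n)$. Lemma 1 compares the posterior with a Gaussian field whose precision depends on the realized parameter values. Lemma 2 lets us average that precision over translations, as in the invariance arguments of optimal design (Kiefer, 1959).

Constants are chosen in this order: $\delta$ small, $\eta$ small, $K$ large, $\delta'$ small. In terms written $C\delta$, the constant depends only on $d$. All statements are for large $n$.

• **Local coordinates.** By the Vitali covering theorem, choose finitely many disjoint sets

$$Q=\{\theta:\ H(\theta_Q)^{1/2}(\theta-\theta_Q)\in[-s_Q,s_Q]^d\}\subset U$$

with $\sum_QV(Q)\ge(1-\delta)V(U)$. Make them so small that $H(\theta_Q)^{-1/2}HH(\theta_Q)^{-1/2}$ is within $\delta'/2$ of $I$ on $Q$. For a given $Q$ put $L=s_Q\sqrt n$ and

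$$u=\{nH(\theta_Q)\}^{1/2}(\theta-\theta_Q),\qquad X=\{nH(\theta_Q)\}^{-1/2}\{T-\nabla f_n(\theta_Q)\}.$$

Then $Q$ becomes $[-L,L]^d$, and there $\operatorname{Cov}_uX$ is within $\delta'$ of $I$. Regularity gives uniform convergence of the cumulant generating functions of $X-E_uX$. So, for small $\delta'$, the laws of $X-E_uX$ for $u\in Q$ all lie in any prescribed weak neighborhood of $N(0,I)$.

The map $u\mapsto u-E_uX$ is $\delta'$-Lipschitz on $Q$ and vanishes at zero. By the contraction principle, each $x$ with $|x|_\infty\le(1-\delta/2)L$ equals $E_{u_x}X$ for some $u_x$ with $|u_x|_\infty\le(1-\delta/4)L$. Let $E_Q$ be the set of these $x$, regarded as values of $T$. The point $u_x$ is the unique maximizer of the likelihood of $x$, so the sets $E_Q$ are disjoint.

The log likelihood of $x\in E_Q$ is concave, and strongly concave on $Q$. At any $u\notin Q$ it is therefore at least $cn$ below its maximum. At the integer point nearest $u_x$ it is within $O(1)$ of its maximum. Summing over the $O(L^d)$ integer points gives

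$$P_\theta(E_Q)\le e^{-c'n}\qquad(\theta\notin Q). \tag{8}$$

If $N(U)\le(1-\delta_0)N_n^*(U)$, then some $Q$ satisfies

$$N(Q)\le(1-\delta_0+C\delta)M(2L)^d. \tag{9}$$

• **The prior.** Let $\Lambda_Q=\eta\mathbb Z^d\cap[-(1-\delta)L,(1-\delta)L]^d$ and $b(x)=\prod_j(1-|x_j|/\eta)_+$. A vector $\phi_Q\in\mathbb R^{\Lambda_Q}$ has the interpolant $\sum_z\phi_Q(z)b(X-z)$, which is supported in $E_Q$. For $\phi=(\phi_Q)_Q$, let $\Phi_\phi(T)$ be the sum of these interpolants. Put $g_\phi=e^{\Phi_\phi}g_n$, with log normalizing constant $f_\phi$. Note that $|\Phi_\phi|\le\|\phi\|_\infty$.

Give $\phi$ the centered Gaussian prior with precision $B(\phi)=\delta\eta^dM\sum_Q\mathcal D(\phi_Q)$. Its dimension is $p=O(n^{d/2})$. By (R2),

$$\|h\|_\infty^2\le\ell^2B(h),\qquad \ell^2=C(d,\delta,\eta)\,\epsilon^2/\log n. \tag{10}$$

Let $D=\{\|\phi\|_\infty\le K\epsilon\}$. By (10) and a union bound, we can choose $K$, independently of the sets $Q$, so that $N_n\sqrt p\,\Pr(D^c)\to0$. On $D$ we have $g_\phi\in\mathcal G_n(K)$.

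The rule for choosing the $\theta_i$ cancels from the posterior. The negative log posterior density thus has Hessian

$$h\mapsto B(h)+\sum_i\operatorname{Var}_{\theta_i,g_\phi}(\Phi_h).$$

This is at least $B$. By (10) it is at most $(1+N_n1_{D^c})A$, where

$$A(h)=B(h)+e^{2K\epsilon}\sum_i\operatorname{Var}_{\theta_i,g_n}(\Phi_h).$$

• **Reduction to a Gaussian field.** Fix $Q$. Let $\rho$ be the restriction of $b*\gamma_1$ to $\eta\mathbb Z^d$; it is a symmetric probability vector. For $z\in\Lambda_Q$, let $\theta_z\in Q$ be the parameter at which $EX=z$. By weak closeness and Scheffé's lemma, small $\delta'$ ensures

$$\sum_{z'\in\eta\mathbb Z^d}|E_{\theta_z}b(X-z')-\rho(z'-z)|\le\delta/K.$$

On $D$ we have $f_\phi(\theta_z)-f_n(\theta_z)=E_{\theta_z}\Phi_\phi+O(K^2\epsilon^2)$. By (8) and the last display, this is within $2\delta\epsilon$ of $(\rho*\phi_Q)(z)$.

Put $a(z)=\hat f(\theta_z)-f_n(\theta_z)$, and write $\operatorname{osc}=\max-\min$. On $D$, success implies

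$$\mathcal F(\phi):=\tfrac12\operatorname{osc}_{\Lambda_Q}(\rho*\phi_Q-a)\le(1+2\delta)\epsilon. \tag{11}$$

The function $\mathcal F$ is convex and $\ell$-Lipschitz for $B^{1/2}$, hence also for $A^{1/2}$. Use the seminorm $\|h\|=\frac12\operatorname{osc}_{\Lambda_Q}(\rho*h_Q)$ in Lemma 2. The triangle inequality gives $\mathcal F(v+h)+\mathcal F(v-h)\ge2\|h\|$.

By Markov's inequality, $N_n\sqrt p\,\Pr(D^c\mid\text{data})\le1$ with probability tending to one. For such data, Lemma 1 and (R1) give

$$E(\mathcal F\mid\text{data})\ge\Gamma(A)-\ell,\qquad \operatorname{Var}(\mathcal F\mid\text{data})\le\ell^2=o(\epsilon^2). \tag{12}$$

We now show that (9) implies $\Gamma(A)\ge(1+3\delta)\epsilon$.

• **Averaging over translations.** For $k\in[-\pi/\eta,\pi/\eta]^d$, put

$$e_k(x)=\sum_{z\in\eta\mathbb Z^d}e^{ik\cdot z}b(x-z),\qquad \hat\rho(k)=\sum_ze^{ik\cdot z}\rho(z)=\int e_k\gamma_1.$$

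Then $|e_k|\le1$ and $|e_k(x)-e^{ik\cdot x}|\le\eta^2|k|^2$. The Fourier transform of $b$ is nonnegative, so Poisson summation writes $\hat\rho(k)$ as a convex combination of the numbers $e^{-|k+l|^2/2}$, $l\in(2\pi/\eta)\mathbb Z^d$. Consequently

$$\max\{0,\ e^{-|k|^2/2}-\eta^2|k|^2\}\le\hat\rho(k)\le e^{-|k|^2/2}. \tag{13}$$

For $u\in Q$ we claim that

$$\operatorname{Var}_ue_k(X)\le(1+C\delta)(1-e^{-|k|^2})\le(1+C\delta)\{1-\hat\rho(k)^2\}. \tag{14}$$

If $e^{-|k|^2}\le\delta$, this follows from $|e_k|\le1$. The other $k$ form a bounded set. On it, for small $\eta$, replacing $e_k(X)$ by $e^{ik\cdot X}$ changes the standard deviation by at most $\delta(1-e^{-|k|^2})^{1/2}$. If $|k|^2\le\delta$, use $\operatorname{Var}e^{ik\cdot X}\le(1+\delta')|k|^2$. Otherwise use $\operatorname{Var}e^{ik\cdot X}=1-|Ee^{ik\cdot X}|^2$ and weak closeness to $N(0,I)$. This proves (14).

Let $\mathcal A(h)=\|h\|_2^2-\|\rho*h\|_2^2$, whose Fourier symbol is $1-\hat\rho^2$. The symbol of $\mathcal D$ is $\sum_j2(1-\cos\eta k_j)$, so $\mathcal D\preceq C\mathcal A$ by (13).

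Let $h$ be supported in $\Lambda'=\eta\mathbb Z^d\cap[-\delta L,\delta L]^d$. At least $(1-C\delta)(2L/\eta)^d$ lattice translates of $\Lambda'$ lie in $\Lambda_Q$. Let $\bar A(h)$ be the average of $A$ over the corresponding translates of $h$.

By Parseval's identity and (14), a draw in $Q$ contributes at most $(1+C\delta)\mathcal A(h)$ to the sum over these translates. By (8) and (10), all draws outside $Q$ together contribute $o(B(h))$ to each translate. So under (9),

$$\bar A\preceq(1-\delta_0+C\delta)M\eta^d\mathcal A.$$

Restrict to each translate, take the oscillation over that translate only, and apply the convexity and monotonicity in Lemma 2. This yields

$$\Gamma(A)\ge\frac{E\max_{\Lambda'}(\rho*G)}{\sqrt{(1-\delta_0+C\delta)M}}, \tag{15}$$

where $G$ is the centered Gaussian field on $\Lambda'$ with precision $\eta^d\mathcal A$, extended by zero.

• **The Gaussian maximum.** We show that the numerator of (15) is at least $(1-C\delta)\epsilon\sqrt M$.

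Let $d=2$. By (13), $1-\hat\rho^2\le(1+C\eta^2)\min(1,|k|^2)$. The symbol of $\mathcal D$ is at least $(1-\eta^2)\eta^2\min(1,|k|^2)$. Hence $\eta^2\mathcal A\preceq(1+C\eta^2)\mathcal D$, and we may replace $G$ by $G_{\mathcal D}$ at relative cost $O(\eta^2)$.

An edge increment of $G_{\mathcal D}$ has variance at most one, and $\rho$ has a finite first moment. So $\rho*G_{\mathcal D}-G_{\mathcal D}$ has bounded variances and expected maximum modulus $O(\sqrt{\log n})$. By (R2),

$$E\max(\rho*G_{\mathcal D})\ge\{1-o(1)\}\sqrt{2/\pi}\,\log\sqrt n=\{1-o(1)\}\epsilon\sqrt M.$$

Let $d\ge3$. By Parseval's identity and the density of trigonometric polynomials,

$$\sup_h\frac{(\rho*h)(0)^2}{\eta^d\mathcal A(h)}=\int_{[-\pi/\eta,\pi/\eta]^d}\frac{\hat\rho^2}{1-\hat\rho^2}\frac{dk}{(2\pi)^d},$$

where $h$ ranges over nonzero finitely supported functions. By (13), as $\eta\to0$ the right side tends to

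$$\sigma^2:=\sum_{s\ge1}\int e^{-s|k|^2}\frac{dk}{(2\pi)^d}=\frac{\zeta(d/2)}{(4\pi)^{d/2}}.$$

Fix $h$ with $\eta^d\mathcal A(h)=1$ and $(\rho*h)(0)\ge(1-\delta)\sigma$. Translate $h$ along a sparse sublattice. Since $\rho*h$ is summable, a large fixed spacing has two effects. The Gram matrix of the translates for $\eta^d\mathcal A$ is at most $(1+\delta)I$, and the sum of $|\rho*h|$ over nonzero sublattice points is at most $\delta\sigma$.

The number of these translates supported in $\Lambda'$ has order $n^{d/2}$. Restrict to their span and use Lemma 2 to compare with independent normal coefficients. We obtain

$$E\max(\rho*G)\ge(1-C\delta)\sigma\sqrt{d\log n}=(1-C\delta)\epsilon\sqrt M.$$

• **Conclusion.** For small $\delta$, (15) gives $\Gamma(A)\ge(1+3\delta)\epsilon$ under (9). The event (9) is determined by the data. By (12) and Chebyshev's inequality, the probability that (9) and (11) both hold tends to zero. Sum over the finitely many $Q$. Since $\Pr(D)\to1$, the probability in the theorem, averaged over the prior conditioned on $D$, tends to zero. □

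### III. Proof of Theorem 2

The algorithm uses $\{1+O(\delta)\}N_n^*(\Omega)$ draws. The bounds below hold with probability tending to one, and constants may now depend on $\delta$.

• **The pilot.** At each point $w$ of an $n^{-1/2}$-net of $\Omega_3$, split $\delta M$ draws into $C\log n$ groups of size $k$. Note that $k\to\infty$. Let $\psi$ be the moment generating function of $\{T-\nabla f(w)\}/\sqrt n$, and let $\hat\psi$ be its empirical version in one group.

By regularity $\psi$ is bounded on the ball of radius 3. So on the unit ball all derivatives of $\hat\psi$ up to order $d+1$ have variance $O(1/k)$. Sobolev's inequality gives $E\|\hat\psi-\psi\|_{C^1}^2=O(1/k)$ there.

The self-normalized importance sampling estimate of $\nabla f(w+v/\sqrt n)$ equals $\nabla f(w)+\sqrt n\,\nabla\log\hat\psi(v)$. Since $\psi\ge1$, its error is $O(\sqrt{n/k})$ uniformly in $|v|\le1$, with probability at least $0.9$. Let $m$ be the coordinatewise median over the groups at the nearest net point. A union bound gives

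$$\sup_{\Omega_3}|m-\nabla f|\le\tau\sqrt n,\qquad \tau=O(\epsilon/\sqrt{\zeta_n}).$$

Condition on the pilot. Step (d) adds an error $O(\tau/\log n)=o(\epsilon)$, so it suffices to control the error on $\mathcal Z$.

• **Path sampling.** On the first leg of the path defining $J_z$, the position has a bounded density at each time. That leg contributes a bounded field. The second leg contributes

$$-\frac{\sqrt{\det H(z)}\,(\theta-z)}{\omega_d|\theta-z|_z^d}\Big(1-\frac{|\theta-z|_z^d}{r_1^d}\Big)_+,$$

where $\omega_d$ is the area of the unit sphere.

Put $e_s=\hat f_s-f+c$. By (4) and (5), $e_0=b_0+\nu$, where

$$b_0(z)=\int_{|\theta-z|_z\le R/\sqrt n}J_z\cdot(m-\nabla f)\,d\theta=O(R\tau)$$

and $\nu(z)$ is the sum in (5) minus its mean. The second moments of the summands add up to at most

$$\frac{1+o(1)}{M'n^{d/2-1}}\int_{|\theta-z|_z>R/\sqrt n}\frac{J_z^\top HJ_z}{\sqrt{\det H}}\,d\theta\ \le\ v:=\begin{cases}\{1+o(1)\}\log n/(4\pi M'),&d=2,\\ CR^{2-d}/M',&d\ge3.\end{cases}$$

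Each summand is the inner product of a vector of length $O(1/M)$ with $(T-m)/\sqrt n$. Given $\theta_i$, the latter has bounded exponential moments and covariance bounded below. Expanding the exponential gives $\log Ee^{t\nu(z)}\le\{1+o(1)\}t^2v/2$ for $|t|=o(M)$. The union bounds below use only $|t|=O(\epsilon M)$.

For $d=2$, take $R=1$. Then $b_0=o(\epsilon)$ and

$$\max_{\mathcal Z}|\nu|\le\{1+o(1)\}\sqrt{2v\log n}=\{(1+\delta)^{-1/2}+o(1)\}\epsilon.$$

This proves the theorem for $d=2$.

For $d\ge3$, we obtain $|\nu|\le CR^{1-d/2}\epsilon$ at the polynomially many points used in step (c), with $C$ independent of $R$.

• **The overlap kernel.** Since $M/\log n\to\infty$, Chernoff's inequality controls the points of the last batch. In a grid of cubes of side $a_n/\sqrt n$, with $a_n\to0$ slowly, every cube contains $1+o(1)$ times its expected number of points. Condition on these points.

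Let $p_z=dP_z/dg_n$ and define

$$q=\sum_jp_{\theta_j},\qquad w_z=p_z/q,\qquad \mathcal O(z,z')=\int\frac{p_zp_{z'}}q\,dg_n=E_zw_{z'}.$$

The kernel $\mathcal O$ is symmetric, and $\sum_j\mathcal O(z,\theta_j)=1$.

Use the coordinates $u,x$ of Part II, centered at any point near $\Omega_1$. All limits below are uniform in the center. We have $p_u/p_0=\exp\{u\cdot x-\chi(u)\}$, where $\chi(u)\to|u|^2/2$ locally uniformly and $\chi(u)\ge c|u|^2$ throughout $\Omega_2$.

Every half of the unit ball contains at least $cM$ points, so $w_0\le C/M$ everywhere. Riemann sums give $q/(M''p_0)\to\int e^{u\cdot x-|u|^2/2}du$. It follows that, locally uniformly,

$$M''w_u(x)\to\gamma_1(x-u),\qquad M''\mathcal O(u,u')\to\gamma_2(u-u').$$

The last limit has total mass one, so the rows of $\mathcal O$ are tight. Define powers of $\mathcal O$ by summing over the points $\theta_j\in\Omega_1$. For centers in $\Omega$ and fixed $s$, tightness and $\mathcal O\le C/M$ give

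$$M''\mathcal O^s(u,u')\to\gamma_{2s}(u-u'). \tag{16}$$

• **The iteration.** Put $\xi(z)=\sum_iw_z(T_i)-1$ and $\hat{\mathcal O}(z,z')=\sum_iw_z(T_i)w_{z'}(T_i)$. Their means are $0$ and $\mathcal O(z,z')$.

Bernstein's inequality gives $\xi(z)=O(\epsilon)$ at all net points and all $\theta_j\in\Omega_1$. At the same points it gives $\hat{\mathcal O}(z,\theta_j)-\mathcal O(z,\theta_j)=O(\epsilon/M)$ when $\theta_j$ is within a bounded local distance of $z$. The rows of $\hat{\mathcal O}$ sum to $1+\xi$, so tightness implies that the rows of $\hat{\mathcal O}-\mathcal O$ tend to zero in $\ell^1$, uniformly.

Equation (6) reads

$$e^{e_{s+1}(z)}=\sum_i\frac{w_z(T_i)}{\sum_jw_{\theta_j}(T_i)e^{-e_s(\theta_j)}}.$$

Since $\sum_jw_{\theta_j}=1$, induction gives $e_s=O(\epsilon)$ and $e_{s+1}=\xi+\hat{\mathcal O}e_s+O(\epsilon^2)$ on $\Omega_1$. Starting in $\Omega$, the mass that leaves $\Omega_1$ within $s_0$ steps is $o(1)$. So on $\mathcal Z$,

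$$e_{s_0}=\sum_{s<s_0}\mathcal O^s\xi+\mathcal O^{s_0}e_0+o(\epsilon). \tag{17}$$

At $z$, the first term is the centered sum of $\psi_z(T_i)$, where $\psi_z=\sum_{s<s_0}(\mathcal O^sw)_z$ lies in $[0,Cs_0/M]$. Its variance is at most

$$\int\psi_z^2q\,dg_n-\sum_{\theta_i\in\Omega_1}(E_{\theta_i}\psi_z)^2=\sum_{s,s'<s_0}(\mathcal O^{s+s'+1}-\mathcal O^{s+s'+2})(z,z)\le\sum_{s=1}^{s_0}\mathcal O^s(z,z).$$

Since $\gamma_{2s}(0)=(4\pi s)^{-d/2}$, (16) bounds this by $\{\sigma^2+o(1)\}/M''$. By Bernstein's inequality and $\epsilon\to0$, the first term of (17) is at most $\{(1+\delta)^{-1/2}+o(1)\}\epsilon$ in absolute value throughout $\mathcal Z$.

For the second term, first choose $R$ so large that $|\nu|/\epsilon$ is as small as required. On bounded sets in local coordinates, $b_0=j*\Delta+o(\epsilon)$. Here $\Delta$ is the rescaled error of $m$, so $|\Delta|\le C\epsilon$, and $j(u)=u\,1\{|u|\le R\}/(\omega_d|u|^d)$.

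The function $j$ is integrable, so the functions $j*\Delta/\epsilon$ are bounded and equicontinuous. By (16),

$$|\mathcal O^{s_0}b_0|\le C\epsilon\|\gamma_{2s_0}*j\|_1+o(\epsilon).$$

Because $\int j=0$, this norm tends to zero as $s_0\to\infty$. For large $s_0$, therefore, $\max_{\mathcal Z}|e_{s_0}|\le(1-c)\epsilon$ for some $c>0$. □

### IV. Proof of Theorem 3

Here $M=\log^2n/(2\pi\epsilon^2)\ge n^4\log^2n/(2\pi)$. Put $k=M/\sqrt{\log n}$, so that $nk=o(nM)$ and $\sqrt{\log n/k}=o(\epsilon)$.

Cover $\Omega$ by finitely many closed rectangles $Q$. For each, choose a slightly larger open rectangle $Q^+$ and a matrix $S=S_Q\succ0$. We first show that, for any family and any $\delta>0$,

$$nM\Big\{(1+\delta)\sum_Q\frac{\int_{Q^+}\det(S+H_n)\,d\theta}{4\sqrt{\det S}}+o(1)\Big\} \tag{18}$$

draws suffice, with probability tending to one.

• **The pilot.** Make $n^3$ draws at each point of a grid of mesh $1/n$ covering a box that contains all $Q^+$. This costs $O(n^5)=o(nM)$.

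The vector $T/n$ is bounded. By Hoeffding's inequality and a polynomial net, its empirical moment generating functions and their first two derivatives have uniform error $O(n^{-3/2}\sqrt{\log n})$ on a fixed ball. Join the resulting local estimates of $\nabla f$ by a smooth partition of unity with gradients $O(n)$. This gives a smooth field $m$ with

$$|m-\nabla f|=o(1),\qquad \|Dm-\nabla^2f\|=o(n).$$

Integrating $m$ along segments from $\theta^0$ gives a continuous $\tilde f$ with $\tilde f=f-f(\theta^0)+o(1)$.

• **A mixture with bounded weights.** We adapt Dudley's (1974) construction for approximating convex bodies. For each $y\in n^{-1/2}\mathbb Z^2$ in a large fixed ball, let $z_y$ maximize $n\theta\cdot y-\tilde f(\theta)-n|\theta|^2/2$ over $\Omega$. Let $\mathcal Z$ now be the set of these $O(n)$ points.

Given $t$ in the support of $g_n$, let $\hat\theta$ maximize $l(\theta)=\theta\cdot t-\tilde f(\theta)$ on $\Omega$. Choose $y$ with $|y-t/n-\hat\theta|\le n^{-1/2}$. Comparing the objective at $z_y$ and at $\hat\theta$ gives

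$$l(\hat\theta)-l(z_y)\le\sqrt n|z_y-\hat\theta|-\tfrac n2|z_y-\hat\theta|^2\le\tfrac12.$$

Hence $p_\theta\le C\sum_{z\in\mathcal Z}p_z$ for all $\theta\in\Omega$.

Make $k$ draws at each point of $\mathcal Z$. Given estimates $\check f(z)$ on $\mathcal Z$, output

$$\hat f(\theta)=\log\frac1k\sum_i\frac{e^{\theta\cdot T_i}}{\sum_{z\in\mathcal Z}e^{z\cdot T_i-\check f(z)}}.$$

If $\check f=f$, then $e^{\hat f(\theta)-f(\theta)}$ has mean one and independent summands in $[0,C/k]$. Chernoff's inequality gives error $o(\epsilon)$ on a net of mesh $\epsilon/n^2$. The bound extends to $\Omega$ because both functions are $O(n)$-Lipschitz.

The output is monotone in $\check f$ and commutes with adding constants. So it remains to estimate $f-f(\theta^0)$ on $\mathcal Z$ with error at most $(1-c)\epsilon$.

• **Path sampling in the coordinate $y$.** Fix $Q$ and change coordinates linearly so that $S=I$. The map $Y(\theta)=\theta+m(\theta)/n$ has derivative $I+H_n+o(1)$. It is therefore a diffeomorphism on $Q^+$, with $|Y(\theta)-Y(\theta')|\ge|\theta-\theta'|/2$. Its image is bounded uniformly in $n$ and contains the $3r_1$-neighborhood of $Y(Q)$, for some fixed $r_1>0$.

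Put $\bar f=f\circ Y^{-1}$. A draw at $Y^{-1}(y)$ gives the unbiased estimate $(DY)^{-\top}T$ of $\nabla\bar f(y)$. Since $(DY)^{-1}=(I+H_n)^{-1}\{I+o(1)\}$, the vector $(DY)^{-\top}(T-m)$ has second moment matrix at most $\{1+o(1)\}nI/4$. Its length is $O(n)$. We use $m$ as a control variate, as in (5), in all three estimates below.

Let $a_r(y)$ be the average of $\bar f$ over the disc of radius $r$ about $y$, and let $r_0=n^{-1/2}$. For $z\in\mathcal Z\cap Q$, put $y=Y(z)$. Let $y'$ be the nearest point of an $r_1$-net of $Y(Q)$ of bounded size. Then

$$f(z)-f(\theta^0)=\{\bar f(y)-a_{r_0}(y)\}+\{a_{r_0}(y)-a_{r_1}(y')\}+\{a_{r_1}(y')-f(\theta^0)\}.$$

The first term is an average of line integrals over segments of length at most $r_0$. One draw at a uniform point of a random segment estimates it with variance $O(1)$ and deviation $O(\sqrt n)$. By Bernstein's inequality, $k$ draws for each $z$ give error $o(\epsilon)$ simultaneously.

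There are boundedly many third terms. Each is an average of integrals along straight segments in $\theta$. Along a segment with increment $v$, we have $\int_0^1v^\top\nabla^2f\,v\,ds=O(n)$, since $|\nabla f|=O(n)$. One draw thus has variance $O(n)$, and $nk$ draws give error $o(\epsilon)$.

The middle term equals $\int J\cdot\nabla\bar f$, where $J$ translates the disc from $y'$ to $y$ and then contracts it. This field satisfies

$$|J(w)|\le\frac1{2\pi\max(|w-y|,r_0)}+C,\qquad \int|J|^2\le\frac{\log n}{4\pi}+O(1).$$

Estimate all middle terms from one batch of uniform points in $Y(Q^+)$, with $(1+\delta)Mn/4$ points per unit area. In the original coordinates, its size is the term for $Q$ in (18).

Each estimate has variance at most $\{1+o(1)\}\log n/\{4\pi(1+\delta)M\}$ and summands of size $O(\sqrt n/M)$. Since $\epsilon\sqrt n\to0$, Bernstein's inequality bounds all $O(n)$ errors by $\{(1+\delta)^{-1/2}+o(1)\}\epsilon$. This proves (18).

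• **Choice of the cover.** Take dyadic partitions of a box $\Omega_1$ slightly larger than $\Omega$, positioned so that cell boundaries are null for $\mathcal H$ and $\mathcal M$. Write $S=sS_1$ with $\det S_1=1$. In two dimensions,

$$\frac{\det(S+H_n)}{\sqrt{\det S}}=s+\operatorname{tr}(S_1^{-1}H_n)+\frac{\det H_n}s.$$

Let $n\to\infty$ using (R3), shrink $Q^+$ to $Q$, and take the infimum over $s$ and $S_1$. The summand in (18) becomes

$$\tfrac12\sqrt{|Q|\,\mathcal M(Q)}+\tfrac12\sqrt{\det\mathcal H(Q)}.$$

Both square roots are continuous and homogeneous of degree one in the masses of $Q$. Refine the partition and apply bounded martingale convergence to the densities with respect to $d\theta+\operatorname{tr}\mathcal H+\mathcal M$.

The singular parts contribute nothing to the first root, because Lebesgue measure has density zero there. They contribute nothing to the second, by the rank-one property in (R3). The sum over $Q$ therefore tends to $\int_{\Omega_1}\sqrt{\det D^2F}\,d\theta$. Taking $\Omega_1$ close to $\Omega$ and $\delta$ small completes the proof. □
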